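# A squared-residual error bound makes the residual flow of a monotone equation terminate, in worst-case time linear in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recent rate analysis of a double-direction method assumes the local error bound $\varphi\,\mathrm{dist}(v,S)\le\|F(v)\|^p$ with $p=2$, where $S$ is the solution set. This bound is vacuous for Lipschitz maps. We study it for continuous monotone maps on $\mathbb R^n$ and show that the exponent $2$ is critical. Let the residual flow $\dot v=-F(v)$ start in a ball, centered at a solution, on which the bound holds. If $p\ge2$, the flow reaches $S$ in finite time. If $1<p<2$, this can fail already in the plane, and we find the optimal polynomial decay exponent. At $p=2$ the arrival time is at most $10^4n\|F(v_0)\|/\varphi$, and the linear dependence on $n$ is optimal. If also $\|F(v)\|\le L\,\mathrm{dist}(v,S)^\nu$, a forward iteration tuned to these constants converges locally without a hyperplane projection. Its rate is R-linear for $\nu=1/p$. For $0<\nu<1/p$ its rate is polynomial, of an order that no choice of step lengths improves in the worst case.

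**Keywords:** monotone equations; double-direction method; error bound; higher-order metric subregularity; finite-time convergence

**Mathematics Subject Classification:** 47H05, 47H20, 65K05, 90C56

## 1. Introduction

Consider the convex-constrained system
$$F(v)=0,\qquad v\in\mathcal D,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone and $\mathcal D\subseteq\mathbb R^n$ is closed and convex. We write $S$ for its solution set and $d(v)=\mathrm{dist}(v,S)$.

Double-direction methods [1, 9] for (1.1) combine two corrections, both multiples of the residual. The trial step of Abdullahi et al. [1] is
$$v_{k+1}=v_k-\tau_kF(v_k),\tag{1.2}$$
with $\tau_k=(1+\lambda)(\alpha_k\delta_k^{-1}+\alpha_k^2)$. It is followed by the hyperplane projection of Solodov and Svaiter [15], which guards against rotation around $S$. As the steps tend to zero, (1.2) becomes the *residual flow*
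$$\dot v(t)=-F(v(t)),\qquad v(0)=v_0.\tag{1.3}$$

To obtain a linear rate, [1, Assumption 4.1] requires that
$$\varphi\,d(v)\le\|F(v)\|^p\tag{1.4}$$
near each solution, with $p=2$ instead of the customary $p=1$. The rate proof also uses estimates derived from Lipschitz continuity, and the two hypotheses are compatible only in a trivial case (Remark 3.2). However, non-Lipschitz maps such as $v/\sqrt{\|v\|}$ do satisfy (1.4) with $p=2$. This suggests a question: *what does the squared-residual bound alone force on motion along $-F$?* The customary bound does not even force convergence, as a rotation of the plane through a right angle shows.

Bounds of order $p>1$ have been studied for other purposes. Luque [10] used them to prove superlinear convergence of the proximal point method. Mordukhovich and Ouyang [11] developed them as higher-order metric subregularity, with characterizations for subdifferentials and applications to Newton-type methods. Rates under subregularity for the Yosida-regularized flow appear in [17]. These results do not concern the unregularized flow (1.3).

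If $F=\nabla f$ with $f$ convex, then (1.4) gives $f-\min f\le\|F\|^{1+p}/\varphi$. The Łojasiewicz argument [4] then yields arrival at $S$ by time $\frac{p+1}{p-1}\|F(v_0)\|^{p-1}/\varphi$, for every $p>1$ and in every dimension. Other finite-time results use homogeneity [6], spectral energy estimates [3] or dry friction [2]. For general monotone operators, convergence of the flow follows from the condition of Pazy [13]; see also [12] and the rates in [14]. That condition assumes a positivity property of $\langle F(v),v-P_S[v]\rangle$, whereas (1.4) involves only the length of $F(v)$. To our knowledge, finite-time convergence under (1.4) has not been determined for general monotone maps.

Our results, for starting points near a solution around which (1.4) holds, are these.

- ♣ For $n\ge2$ and $p>1$, the bound (1.4) guarantees that the flow reaches $S$ in finite time if and only if $p\ge2$ (Theorems 3.5, 4.4 and 5.1).
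- ♣ For $p=2$, the worst arrival time is of exact order $n\|F(v_0)\|/\varphi$ (Theorems 4.4 and 5.3). This is the main result. For $p>2$ there is a dimension-free bound.
- ♣ If also $\|F(v)\|\le L\,d(v)^\nu$ with $0<\nu<1/p$, the best worst-case rate of (1.2) is $k^{-(p-1)/(2-2p\nu)}$. For $\nu=1/p$ an R-linear rate is attained (Theorems 3.6 and 5.1).

Section 2 collects standard facts and states the forward method. Section 3 proves convergence, and Section 4 treats the critical exponent. Section 5 constructs the worst-case problems, and Section 6 concludes.

## 2. Preliminaries and the proposed method

We use the following facts from [5].

- A continuous monotone map on $\mathbb R^n$ is maximal monotone, and so is its sum with a maximal monotone operator. Its zero set is closed and convex.
- For $\tau>0$, the resolvent $(I+\tau F)^{-1}$ is everywhere defined and nonexpansive.
- A coercive maximal monotone operator is surjective.
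- Problem (1.3) has a unique solution on $[0,\infty)$, and the distance between two solutions is nonincreasing.

By the last fact, the quantities
$$\|v(t)-z\|\ \ (z\in S),\qquad \|v(t+h)-v(t)\|\ \ (h>0),\qquad \|F(v(t))\|\tag{2.1}$$
are nonincreasing in $t$. We write
$$\hat v=P_S[v],\qquad r(t)=d(v(t)),\qquad T(v_0)=\inf\{t\ge0:v(t)\in S\}.$$

The following method uses normalized steps of prescribed length, as in the subgradient schemes analyzed by Goffin [8].

**Algorithm A.** Choose $v_0\in\mathcal D$, $\kappa\ge0$, $R_0>0$ and $0<\theta\le R_0^{-\kappa}/2$. For $k=0,1,\dots$:

1. Stop if $F(v_k)=0$.
2. Set $\eta_k=\theta R_k^{1+\kappa}$ and $R_{k+1}=(R_k^2-\eta_k^2)^{1/2}$.
3. Set $v_{k+1}=P_{\mathcal D}\big[v_k-\eta_kF(v_k)/\|F(v_k)\|\big]$.

Step 3 is (1.2), with $\alpha_k>0$ chosen so that $\tau_k=\eta_k/\|F(v_k)\|$, followed by projection onto $\mathcal D$.

## 3. Convergence analysis

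**Assumption 3.1.** Let $p>1$ and $\beta=1/(p-1)$.

- **H1.** $F$ is continuous and monotone on $\mathbb R^n$.
- **H2.** $S$ is nonempty.
- **H3.** For some $\bar v\in S$ and $\varphi,\varepsilon>0$, the bound (1.4) holds on $N=\{v:\|v-\bar v\|\le\varepsilon\}$.

**Remark 3.2.** (a) If $F$ is $L$-Lipschitz, then H3 gives $\varphi d(v)\le L^pd(v)^p$, so $d=0$ near $\bar v$. If this holds at every solution, then $S$ is open and closed, and hence $S=\mathbb R^n$.

(b) The flow, the resolvents and $P_S$ are nonexpansive and fix $\bar v$. They therefore map $N$ into itself.

(c) Replacing $F(v)$ by $F(v/\varphi)$ multiplies distances and times by $\varphi$ and leaves residuals unchanged. This reduces H3 to the case $\varphi=1$.

**Lemma 3.3.** *Let H1–H3 hold with $\varphi=1$. Let $v\in N$, $r=d(v)$ and $\eta>0$, with $2\eta^p\le r$. Then there is a point $u$ with*
$$\|u-\hat v\|\le2\eta^p,\qquad\|F(u)\|\le\eta,\qquad\langle F(u),v-u\rangle\ge\eta r/4.$$

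*Proof.* Put $e=(v-\hat v)/r$, $\rho=2\eta^p$ and $\tau=\rho/\eta$. Let $u$ solve $u+\tau F(u)=\hat v+\rho e$, and put $y=F(u)$. The point $\hat v+\rho e$ lies between $\hat v$ and $v$, so $u\in N$.

We have $\rho e=(u-\hat v)+\tau y$ and $\langle y,u-\hat v\rangle\ge0$. Hence $\|u-\hat v\|\le\rho$ and $\|y\|\le\eta$. Since $\langle e,z-\hat v\rangle\le0$ for all $z\in S$, H3 gives
$$\langle e,u-\hat v\rangle\le d(u)\le\eta^p=\rho/2.$$
Thus $\langle y,e\rangle\ge\eta/2$. Finally $v-u=(r-\rho)e+\tau y$, so
$$\langle y,v-u\rangle\ge(r-\rho)\eta/2+\rho\eta/4\ge\eta r/4.\qquad\square$$

**Lemma 3.4.** *Under H1–H3, every $v\in N\setminus S$ satisfies*
$$\langle F(v),v-\hat v\rangle\ge\frac{d(v)}8\left(\frac{\varphi\,d(v)}{16\|F(v)\|}\right)^{\beta}.\tag{3.1}$$

*Proof.* Assume $\varphi=1$, and put $r=d(v)$, $M=\|F(v)\|$ and $\eta=(r/(16M))^\beta$. Since $r\le M^p$, we have $\eta\le M$, and so $2\eta^p=\eta r/(8M)\le r$. With $u$ from Lemma 3.3, monotonicity gives
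$$\langle F(v),v-\hat v\rangle\ge\langle F(u),v-u\rangle-M\|u-\hat v\|\ge\eta r/4-\eta r/8.\qquad\square$$

**Theorem 3.5.** *Let H1–H3 hold, let $v_0\in N\setminus S$, and put $M_0=\|F(v_0)\|$. Then $v(t)$ converges to a point $v_\infty\in S$, and $\|v(t)-v_\infty\|\le2r(t)$. Moreover:*

*(a) if $p>2$, then $T(v_0)\le\frac8{1-\beta}(16M_0/\varphi)^\beta d(v_0)^{1-\beta}$;*

*(b) if $p=2$, then $r(t)\le r(s)\exp\big(-\varphi(t-s)/(128M_0)\big)$ for $t\ge s$;*

*(c) if $1<p<2$, then $r(t)=O(t^{-(p-1)/(2-p)})$.*

*Proof.* The gradient of $d^2/2$ is $v-\hat v$. By (2.1) and (3.1),
$$\dot r\le-\tfrac18\big(\varphi r/(16M_0)\big)^\beta$$
while $r>0$. Integration gives (a)–(c). For $s\ge t$, (2.1) gives $\|v(s)-P_S[v(t)]\|\le r(t)$, and hence $\|v(s)-v(t)\|\le2r(t)$. Since $r(t)\to0$, the remaining assertions follow. $\square$

**Theorem 3.6.** *Let H1–H3 hold, and suppose that*
$$\|F(v)\|\le L\,d(v)^\nu\quad\text{on }N\setminus S,\qquad 0\le\nu\le1/p.\tag{3.2}$$
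*Put $\kappa=(1-p\nu)/(p-1)$ and $c_0=(8L)^{-1}(\varphi/(16L))^\beta$. Run Algorithm A with*
$$R_0\ge d(v_0),\qquad\|v_0-\bar v\|^2+R_0^2\le\varepsilon^2,\qquad\theta\le2^{-1-\kappa}c_0.$$
*Then it stops at, or converges to, a point of $S$. For $k\ge1$,*
$$d(v_k)\le(1-\theta^2)^{k/2}R_0\quad\text{if }\nu=1/p,\qquad d(v_k)\le(\kappa\theta^2k)^{-1/(2\kappa)}\quad\text{if }\nu<1/p.$$

*Proof.* For $z\in S$,
$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2-2\eta_k\frac{\langle F(v_k),v_k-z\rangle}{\|F(v_k)\|}+\eta_k^2.\tag{3.3}$$
The fraction is nonnegative, and $\sum_{i\ge k}\eta_i^2\le R_k^2$. Taking $z=\bar v$ shows that all iterates lie in $N$. For $z=\hat v_k$, (3.1) and (3.2) bound the fraction below by $c_0d(v_k)^{1+\kappa}$.

We prove $d(v_k)\le R_k$ by induction. If $R_k/2\le d(v_k)\le R_k$, the fraction is at least $\eta_k$, so $d(v_{k+1})^2\le R_k^2-\eta_k^2=R_{k+1}^2$. If $d(v_k)<R_k/2$, then $d(v_{k+1})^2\le R_k^2/4+\eta_k^2\le R_{k+1}^2$, because $\eta_k\le R_k/2$.

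Now $R_{k+1}^2=R_k^2(1-\theta^2R_k^{2\kappa})$. This settles the case $\kappa=0$, and for $\kappa>0$ it gives $R_{k+1}^{-2\kappa}\ge R_k^{-2\kappa}+\kappa\theta^2$. Finally, (3.3) yields $\|v_m-\hat v_k\|^2\le2R_k^2$ for $m\ge k$, so the sequence converges. $\square$

Condition (3.2) always holds with $\nu=0$. Thus $p=2$ gives the rate $O(k^{-1/2})$ with no assumption on the modulus of continuity of $F$.

## 4. Convergence rate at the critical exponent

In this section H1–H3 hold with $p=2$, and $v_0\in N\setminus S$. Theorem 3.5(b) bounds the time needed to halve $r(t)$. We show that the slow halvings produce nearly orthogonal chords of the trajectory, so that the dimension limits their number.

Replacing $F(v)$ by $F(M_0^2v/\varphi)/M_0$ multiplies times by $\varphi/M_0$. After this change and a translation, we may assume that
$$\varphi=1,\qquad\|F(v(t))\|\le1,\qquad r(0)\le1,\qquad v_\infty=0,\qquad\|v(t)\|\le2r(t).\tag{4.1}$$

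**Lemma 4.1.** *Suppose that $r(t)>0$, $h>0$, and $\|v(s)-v(t)\|\le r(t)/8$ for all $s\in[t,t+h]$. Then $r(t+h)\le r(t)-h^2/64$.*

*Proof.* Write $r=r(t)$ and $\hat v=P_S[v(t)]$. First suppose $h^2\le8r$, and apply Lemma 3.3 at $v(t)$ with $\eta=h/4$. For $s\in[t,t+h]$,
$$\tfrac12\tfrac{d}{ds}\|v(s)-u\|^2\le-\langle F(u),v(s)-u\rangle\le-\eta r/4+\eta r/8=-\eta r/8.$$
Therefore
$$\begin{aligned}\|v(t+h)-\hat v\|^2-r^2&=\|v(t+h)-u\|^2-\|v(t)-u\|^2+2\langle v(t+h)-v(t),u-\hat v\rangle\\&\le-rh^2/16+rh^2/32.\end{aligned}$$
Hence $r(t+h)^2\le r^2-rh^2/32\le(r-h^2/64)^2$.

If $h^2>8r$, this estimate applied with $h'=\sqrt{8r}$ gives $r(t+h')^2\le3r^2/4<(7r/8)^2$. That contradicts $\|v(t+h')-v(t)\|\le r/8$. $\square$

For $j\ge0$, let $t_j$ be the time at which $r(t_j)=r_j:=2^{-j}r(0)$. Put
$$T_j=t_{j+1}-t_j,\qquad m_j=t_j+T_j/2.$$
Then $T(v_0)=\sum_jT_j$, and $0<T_j<128$ by Theorem 3.5(b).

**Lemma 4.2.** *For each $j$ there is $h_j\in(0,128r_j/T_j]$ such that the chord $c_j(t)=v(t)-v(t+h_j)$ satisfies $\|c_j(t)\|\ge r_j/16$ for all $t\in[t_j,m_j]$.*

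*Proof.* Let $h_j$ be the least $h>0$ with $\|v(m_j+h)-v(m_j)\|=r_j/16$. It exists because $r(m_j)\ge r_j/2$ and $r(t)\to0$. The lower bound on $\|c_j(t)\|$ follows from (2.1).

For $t\in[m_j,t_{j+1}]$ and $0\le h\le h_j$, (2.1) also gives $\|v(t+h)-v(t)\|\le r_j/16\le r(t)/8$. So Lemma 4.1 applies at each of the times $m_j+ih_j\le t_{j+1}$, $i=0,1,\dots$. There are at least $T_j/(2h_j)$ such times, and the total decrease of $r$ is at most $r_j$. Hence $T_jh_j/128\le r_j$. $\square$

Choose $s_j$ uniformly at random in $[t_j,m_j]$, independently for different $j$, and put $e_j=c_j(s_j)/\|c_j(s_j)\|$.

**Lemma 4.3.** *For $j<k$,*
$$\mathbb E|\langle e_j,e_k\rangle|\le\frac{2^{19}}{T_k}\left(\frac{r_j}{T_j}+\frac{r_k}{r_j}+\frac{2r_k}{T_k}\right).$$

*Proof.* Let $a(s)=\langle F(v(s)),v(s)\rangle=-\frac12\frac d{ds}\|v(s)\|^2\ge0$. By (4.1), $\int_{t_j}^\infty a\le2r_j^2$. Hence
$$\mathbb E\,a(s_j)\le4r_j^2/T_j,\qquad\mathbb E\,a(s_j+h_j)\le4r_j^2/T_j.\tag{4.2}$$

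Fix $s\ge t_j$. For $\sigma\ge t_k$, monotonicity and (4.1) give
$$\langle F(v(\sigma)),v(s)\rangle\le a(s)+\langle F(v(\sigma))-F(v(s)),v(\sigma)\rangle\le a(s)+4r_k.$$
Since $c_k(t)=\int_t^{t+h_k}F(v(\sigma))\,d\sigma$, the variable $X=\langle c_k(s_k),v(s)\rangle$ satisfies $X\le h_k(a(s)+4r_k)$. On the other hand,
$$\|\mathbb E\,c_k(s_k)\|=\frac2{T_k}\left\|\int_{t_k}^{t_k+h_k}v-\int_{m_k}^{m_k+h_k}v\right\|\le\frac{8h_kr_k}{T_k},$$
so $|\mathbb EX|\le16h_kr_jr_k/T_k$. The identity $|X|=2\max\{X,0\}-X$ now gives
$$\mathbb E|X|\le h_k\big(2a(s)+8r_k+16r_jr_k/T_k\big).$$

Apply this with $s=s_j$ and with $s=s_j+h_j$. Independence and (4.2) yield
$$\mathbb E|\langle c_j(s_j),c_k(s_k)\rangle|\le16h_k\big(r_j^2/T_j+r_k+2r_jr_k/T_k\big).$$
By Lemma 4.2, the product of the two chord lengths is at least $r_jr_k/256$, and $h_k\le128r_k/T_k$. The claim follows. $\square$

**Theorem 4.4.** *Let H1–H3 hold with $p=2$. For every $v_0\in N$, the flow (1.3) reaches $S$, and*
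$$T(v_0)\le10^4\,n\,\frac{\|F(v_0)\|}{\varphi}.$$

*Proof.* We may assume $v_0\notin S$ and (4.1). Fix $\tau\in(0,128)$ and put $Q=2^{26}/\tau^2$. Let $\mathcal J$ be a set of $m$ indices $j$ with $T_j>\tau$. For $j<k$ in $\mathcal J$, Lemma 4.3 and $2r_k\le r_j\le2^{-j}$ give
$$\mathbb E\langle e_j,e_k\rangle^2\le\mathbb E|\langle e_j,e_k\rangle|\le\min\{1,Q2^{-j}\}+\min\{1,Q2^{-(k-j)}\}.$$
Also $\sum_{i\ge0}\min\{1,Q2^{-i}\}\le\log_2Q+3$.

We use the trace argument behind the Welch bound [16]. The symmetric $n\times n$ matrix $W=\sum_{j\in\mathcal J}e_je_j^T$ has trace $m$. Therefore
$$\frac{m^2}n\le\mathbb E\operatorname{tr}W^2=\sum_{j,k\in\mathcal J}\mathbb E\langle e_j,e_k\rangle^2\le m+4m(\log_2Q+3).$$
It follows that
$$\#\{j:T_j>\tau\}\le n\big(61+8\log_2(128/\tau)\big).$$
Integrating over $\tau\in(0,128)$ gives $\sum_jT_j\le128(61+8/\ln2)\,n<10^4n$. $\square$

## 5. Worst-case problems

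In both problems $\mathcal D$ is the whole space and $S=\{0\}$. An example extends to higher dimensions as $(v,v')\mapsto(F(v),0)$.

### 5.1. A planar problem

Fix $p>1$ and $0<\nu<1/p$, and let $\kappa=(1-p\nu)/(p-1)$. Define radii by $\rho_0=\infty$, $r_1=1/2$ and
$$\rho_j=r_j^{\,p(1-\nu)/(p-1)},\qquad r_{j+1}=\rho_j^{\,2/(p\nu)-1}\qquad(j\ge1).$$
Both exponents exceed $1$. Hence $r_1>\rho_1>r_2>\cdots\to0$ and $\rho_j/r_j\to0$. For $j\ge1$, put
$$b(\rho)=r_j^{\nu-1}\rho\ \text{ on }[\rho_j,r_j],\qquad b(\rho)=(r_j\rho)^{\nu/2}\ \text{ on }(r_j,\rho_{j-1}).$$
The function $b$ is continuous and increasing, with $b(r_j)=r_j^\nu$ and $b(\rho_j)=\rho_j^{1/p}=r_j^{\nu+\kappa}$. Since $\ln b$ is piecewise linear in $\ln\rho$,
$$\rho^{1/p}\le b(\rho)\le\rho^\nu\qquad(0<\rho\le1/2).$$

Let $\mathcal E=\bigcup_{j\ge1}(r_j,\rho_{j-1})$ and $K=(2\nu)^{-1/2}$. Define $F(0)=0$ and, for $\rho=\|v\|>0$,
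$$F(v)=\frac{a(\rho)v+b(\rho)v^\perp}{\rho},\qquad a(\rho)=K\Big(\int_{(0,\rho)\cap\mathcal E}(b^2)'\Big)^{1/2},$$
where $v^\perp$ is $v$ rotated through a right angle. Then
$$0<a\le Kb,\qquad a\le Kr_j^{\nu+\kappa}\ \text{ on }(0,r_j].\tag{5.1}$$

**Theorem 5.1.** *This map satisfies H1–H3 and (3.2), with $\varphi=1$ and $N=\{\|v\|\le1/2\}$. Let $v_0\ne0$.*

*(a) If $p<2$ and $\nu<2-p$, then the flow never reaches $S$, and*
$$\limsup_{t\to\infty}t^{(p-1)/(2-p-\nu)}\|v(t)\|>0.$$

*(b) For arbitrary real steps $\tau_k$, the sequence (1.2) satisfies*
$$\limsup_{k\to\infty}k^{1/(2\kappa)}\|v_k\|>0.$$

*Proof.* Put $\Lambda=\sqrt{1+K^2}$. Then $b\le\|F\|\le\Lambda b$, which gives H3, (3.2) and continuity at $0$. Away from $0$, the map is locally Lipschitz. Off the circles of radii $r_j$ and $\rho_j$, its Jacobian in the frame $(v/\rho,v^\perp/\rho)$ is
$$\begin{pmatrix}a'&-b/\rho\\ b'&a/\rho\end{pmatrix}.$$
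The symmetric part is positive semidefinite if $4aa'/\rho\ge(b'-b/\rho)^2$. Outside $\mathcal E$, both sides vanish. On $\mathcal E$, they equal $b^2/\rho^2$ and $(1-\nu/2)^2b^2/\rho^2$. Integration along segments that avoid $0$, followed by continuity, proves monotonicity.

(a) The radius obeys $\dot\rho=-a(\rho)$. For large $j$, (5.1) shows that $\|v(t)\|\ge r_j/2$ at $t=r_j^{1-\nu-\kappa}/(2K)$. Since $\nu+\kappa-1=(2-p-\nu)/(p-1)>0$, these times tend to infinity and the claim follows.

(b) The distance from $0$ to the line $v_k+\mathbb RF(v_k)$ gives
$$\|v_{k+1}\|\ge\|v_k\|\big(1+(a/b)^2\big)^{-1/2}\ge\|v_k\|/\Lambda,$$
with $a/b$ evaluated at $\|v_k\|$. We may assume $v_k\to0$. For large $j$, let $k_j$ be the last index with $\|v_{k_j}\|>r_j$. Then $\|v_{k_j+1}\|>r_j/\Lambda$.

On $[r_j/(2\Lambda),r_j]\subset[\rho_j,r_j]$ we have $a/b\le2\Lambda Kr_j^\kappa$. Each step from this annulus thus lowers $\ln\|v_k\|$ by at most $2\Lambda^2K^2r_j^{2\kappa}$. Hence $\|v_k\|\ge r_j/(2\Lambda)$ for some $k\ge c\,r_j^{-2\kappa}$, with $c>0$ independent of $j$. $\square$

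Letting $\nu\to0$ in (a) shows that the exponent in Theorem 3.5(c) cannot be increased. Part (b) shows that the order in Theorem 3.6 is optimal for (1.2) when $0<\nu<1/p$.

### 5.2. A problem with arrival time proportional to the dimension

We use planes that rotate with frequencies $2^j$. The trajectory passes from slower planes to faster ones, so that its radius decays exponentially while its rotational speed stays equal to $1$. We prescribe this curve first and then fit a convex function to it. Realizing prescribed curves as convex gradient trajectories is a known technique; see [7].

On finitely supported complex sequences $z=(z_j)_{j\in\mathbb Z}$, with the real inner product, let
$$(\Omega z)_j=i2^jz_j,\qquad U_\vartheta=e^{\vartheta\Omega}.$$
Let $\ell\ge7$ be a large integer. Until $\ell$ is fixed, $c$ and $C$ denote positive constants independent of $\ell$. Define
$$\psi(y)=\begin{cases}\sin^2(\pi y/4),&0\le y\le2,\\1,&2\le y\le\ell,\\ \sin^2(\pi(\ell+2-y)/4),&\ell\le y\le\ell+2,\\0,&\text{otherwise,}\end{cases}\qquad Z(x)=\Big(\sum_j4^j\psi(x-j)^2\Big)^{1/2}.$$
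The function $\psi$ has a Lipschitz derivative. We have $c4^x\le Z^2\le C4^x$, and $|(Z^2)'|+|(Z^2)''|\le C4^x$ almost everywhere. The index with $x-j\in[1/2,3/2)$ contributes at least $c4^x$ to $(Z^2)'$, while the negative terms have total size at most $C4^{x-\ell}$. For large $\ell$, therefore, $c\le(\ln Z)'\le C$ and $|(\ln Z)''|\le C$.

Define $x(t)$ by $Z(x(t))=e^t$. Then $c\le x'\le C$ and $|x''|\le C$ almost everywhere. Since $Z(x+1)=2Z(x)$, we also have $x(t+\ln2)=x(t)+1$. Put
$$\xi_j(t)=\psi(x(t)-j),\qquad\zeta=\xi-\xi',\qquad w=e^{-t}\xi,\qquad g=-w'=e^{-t}\zeta,\qquad E(t)=\int_t^\infty\|g\|^2.$$
By construction $\|\Omega w(t)\|=1$. Differentiating this identity gives
$$\sum_j4^j\zeta_j(t)\xi_j(t)=0.\tag{5.2}$$
At each time, at least $\ell-2$ indices have $\xi_j=\zeta_j=1$, and at most four have $0<\xi_j<1$. Consequently,
$$\|\zeta\|^2\ge\ell-2,\qquad\|\zeta\|_\infty\le C,\qquad\|\xi(t)-\xi(s)\|_1+\|\zeta(t)-\zeta(s)\|_1\le C|t-s|.\tag{5.3}$$

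**Lemma 5.2.** *If $\ell$ is large enough, then for all real $s,t,\vartheta$,*
$$E(s)\ge E(t)+\langle U_\vartheta g(t),w(s)\rangle-\langle g(t),w(t)\rangle.\tag{5.4}$$

*Proof.* Put $\delta=s-t$ and $\Delta=(e^{-t}-e^{-s})^2$, so that $\Delta\ge e^{-t-s}\delta^2$. Let $\chi_j=1-\cos(2^j\vartheta)$. The left side of (5.4) minus the right side equals $B+e^{-t-s}Y$, where
$$B=\int_t^s\langle g(t)-g(\sigma),g(\sigma)\rangle\,d\sigma,\qquad Y=\sum_j\zeta_j(t)\xi_j(s)\chi_j.$$

*Estimate of $B$.* The integrand equals
$$e^{-\sigma}(e^{-t}-e^{-\sigma})\|\zeta(\sigma)\|^2+e^{-t-\sigma}\langle\zeta(t)-\zeta(\sigma),\zeta(\sigma)\rangle.$$
For either sign of $\delta$,
$$0\le\int_t^se^{-t-\sigma}(\sigma-t)\,d\sigma=e^{-2t}\big(1-(1+\delta)e^{-\delta}\big)\le\Delta.$$
Hence (5.3) gives $B\ge\big((\ell-2)/2-C\big)\Delta$.

*Estimate of $Y$.* We claim that $Y\ge-C\delta^2$. On $(0,2)$, the ratio $\psi'/\psi$ decreases from $\infty$ to $0$, and $\psi'\le0$ on $[2,\infty)$. So $\psi-x'(t)\psi'$ changes sign once, at a point of $(0,2)$. There is thus an index $J$ with $0<x(t)-J<3$ such that
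$$\zeta_j(t)\ge0\ \ (j\le J),\qquad\zeta_j(t)\le0\ \ (j>J),\qquad\zeta_j(t)=0\ \ (j\ge J+3).$$
In particular $Y\ge-C$. If $|x(s)-x(t)|>1$, then $|\delta|\ge c$ and the claim follows.

Suppose now that $|x(s)-x(t)|\le1$, and put $q_j=4^{-j}\chi_j$. The identity $\chi_{j+1}=4\chi_j-2\chi_j^2$ gives $4^j(q_j-q_{j+1})=\chi_j^2/2$, so $(q_j)$ is nonincreasing. By (5.2),
$$Y=\sum_j4^j\zeta_j(t)\xi_j(s)(q_j-q_J)+q_J\sum_j4^j\zeta_j(t)\big(\xi_j(s)-\xi_j(t)\big).$$
Every term of the first sum is nonnegative. For $j=J-3$ we have $\zeta_j(t)=\xi_j(s)=1$, so that term is at least $\chi_{J-3}^2/2\ge2^{-13}\chi_J^2$. By (5.3), the second expression has absolute value at most $C\chi_J|\delta|$. Therefore
$$Y\ge2^{-13}\chi_J^2-C\chi_J|\delta|\ge-C\delta^2.$$

Together the two estimates give $B+e^{-t-s}Y\ge((\ell-2)/2-C)\Delta$, which is nonnegative for large $\ell$. $\square$

Let $\Theta_n$ be the supremum of $\varphi T(v_0)/\|F(v_0)\|$ over all problems in $\mathbb R^n$ that satisfy H1–H3 with $p=2$, and over all $v_0\in N\setminus S$.

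**Theorem 5.3.** *There is an absolute constant $c_*>0$ such that $c_*n\le\Theta_n\le10^4n$ for every $n\ge1$.*

*Proof.* The upper bound is Theorem 4.4. For the lower bound, fix $\ell$ as in Lemma 5.2. We have $E(t)\ge(\ell-2)e^{-2t}/2$. Since $w_j(t)=0$ for $j\le x(t)-\ell-2$, we also have $\|\Omega^{-1}w(t)\|\le C2^\ell e^{-2t}$. Hence an absolute constant $\gamma>0$ satisfies
$$E(t)\ge\gamma\|\Omega^{-1}w(t)\|\quad\text{for all }t.\tag{5.5}$$
Let $H\ge1$ be an integer and put $T_*=H\ln2$. For $t\in[0,T_*]$, the vectors $w(t)$ and $g(t)$ are supported on a common set of $m=H+\ell+2$ indices. We work in the corresponding space $\mathbb C^m\cong\mathbb R^{2m}$.

*Step 1: a monotone operator.* Define
$$f(z)=\max\Big\{\gamma\|\Omega^{-1}z\|,\ \sup_{t\in[0,T_*],\,\vartheta\in\mathbb R}\big[E(t)+\langle U_\vartheta g(t),z\rangle-\langle g(t),w(t)\rangle\big]\Big\}.$$
This function is finite, convex, nonnegative and invariant under every $U_\vartheta$. Letting $s\to\infty$ in (5.4) shows that $f(0)=0$. By (5.4) and (5.5), $f(w(t))=E(t)$ and $g(t)\in\partial f(w(t))$ for $t\in[0,T_*]$.

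Since $\Omega$ is skew, $A=\partial f-\Omega$ is maximal monotone, and $0\in A(0)$. On $[0,T_*]$, the nonvanishing curve $z(t)=U_tw(t)$ satisfies
$$y(t):=-\dot z(t)=U_tg(t)-\Omega z(t)\in A(z(t)).$$
Moreover $\|y(t)\|\le1+\|g(t)\|\le M$ for an absolute constant $M$.

*Step 2: the error bound.* Let $z\ne0$ and $q\in\partial f(z)$. Invariance gives $\langle q,U_\vartheta z-z\rangle\le0$ for all $\vartheta$, so $\langle q,\Omega z\rangle=0$. Also
$$\|q\|\,\|z\|\ge f(z)\ge\gamma\|\Omega^{-1}z\|,\qquad\|\Omega z\|\,\|\Omega^{-1}z\|\ge\|z\|^2.$$
It follows that
$$\|q-\Omega z\|^2=\|q\|^2+\|\Omega z\|^2\ge2\|q\|\,\|\Omega z\|\ge2\gamma\|z\|.\tag{5.6}$$

*Step 3: a continuous map.* Let $G(y)=\|y\|y$ and $0<\epsilon\le1/(2\gamma)$, and put $F=(A^{-1}+\epsilon G)^{-1}$. The operator $A^{-1}+\epsilon G$ is maximal monotone and coercive, so $F$ is everywhere defined and monotone. The inequality
$$\langle G(y)-G(y'),y-y'\rangle\ge\tfrac12(\|y\|+\|y'\|)\|y-y'\|^2\ge\tfrac12\|y-y'\|^3$$
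shows that $F$ is single-valued and $1/2$-Hölder continuous. We have $F(0)=0$ and $F(v)\in A\big(v-\epsilon G(F(v))\big)$. By (5.6),
$$\|v\|\le\big(1/(2\gamma)+\epsilon\big)\|F(v)\|^2\le\|F(v)\|^2/\gamma.$$
So H1–H3 hold on every ball about $0$, with $p=2$ and $\varphi=\gamma$.

Start the flow at $v_0=z(0)+\epsilon G(y(0))$. Then $F(v_0)=y(0)$, so $\|F(v(t))\|\le M$. Monotonicity of $A$ gives, on $[0,T_*]$,
$$\tfrac12\tfrac d{dt}\|v-z\|^2=-\langle F(v)-y,v-z\rangle\le-\epsilon\langle F(v)-y,G(F(v))\rangle\le2\epsilon M^3.$$
Hence $v(T_*)\to z(T_*)\ne0$ as $\epsilon\to0$. For small $\epsilon$ we obtain $T(v_0)\ge T_*$, and therefore
$$\Theta_{2(H+\ell+2)}\ge\frac{\gamma\ln2}{M}\,H.$$
Finally, $\Theta_n$ is nondecreasing in $n$, and $F(v)=\operatorname{sign}(v)\sqrt{|v|}$ shows that $\Theta_1\ge2$. The lower bound follows for all $n$. $\square$

## 6. Conclusions

For continuous monotone maps in dimension at least two, the exponent $2$ in [1, Assumption 4.1] is the least order $p>1$ at which an error bound forces the residual flow to terminate. At this order the worst arrival time grows linearly with the dimension. Neither phenomenon occurs for gradients, where every order $p>1$ gives a dimension-free finite time. An error bound of order $p>1$ also makes the hyperplane projection unnecessary for local convergence.

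The finite-time results concern the flow, and Algorithm A requires the constants in (1.4) and (3.2). We make no claim about the rate of the line-search algorithms of [1], and we have not optimized the numerical constants.
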